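# Monotone flows and near-quadratic approximation of the ferromagnetic Ising partition function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the partition function of a ferromagnetic Ising system with $n$ sites and $m$ interactions can be approximated within a factor $e^{\pm\epsilon}$, with probability at least $3/4$, in expected time $\tilde O(m+n^2/\epsilon^2)$. The graph, the positive couplings and the non-negative external fields are arbitrary. Time is counted in real arithmetic operations, and the bound does not depend on the temperature. For dense systems and fixed $\epsilon$ it is nearly linear in the size of the input.

The proof uses canonical paths but no bound on a mixing time. We show that, for a monotone Markov chain, the error of a single annealing run is controlled by the congestion of a single-commodity flow, whatever the lengths of its paths. For the Ising model, annealed in the external field, we construct such a flow with congestion at most 4. The method also gives a near-quadratic algorithm for quantum Ising ferromagnets in a transverse field, when degrees and coefficients are bounded. Finally, we show that quadratically many updates are necessary for annealed importance sampling that starts from a product distribution and uses single-edge heat-bath updates.

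## 1 Summary

A *ferromagnetic Ising system* consists of a loopless multigraph $G=(V,E)$ with $n$ sites and $m$ edges, couplings $J_e>0$, and external fields $h_v\ge0$. The temperature is absorbed into these numbers. Its *partition function* is

$$Z=\sum_{\sigma\in\{\pm1\}^V}\exp\Big(\sum_{e=\{u,v\}\in E}J_e\sigma_u\sigma_v+\sum_{v\in V}h_v\sigma_v\Big).$$

Jerrum and Sinclair [17] showed that $Z$ can be approximated in randomised polynomial time, though the polynomial has very high degree. Their algorithm was one of the main applications of Sinclair's flow bound on the mixing rate [20], which saved a factor $n^4$. Sinclair noted that savings of this kind mostly fell short of making such algorithms practical.

The usual analysis has two stages. One bounds the time for a Markov chain to produce a sample, and multiplies by the number of samples needed. The first stage has recently been much improved. Chen and Zhang [3] sample in nearly linear time when the parameters are fixed and the fields are bounded away from zero. For zero field and a fixed uniform coupling, Feng, Guo and Zhang [8] reduce the system to one with $\tilde O(n)$ edges and sample from it in time $\tilde O(n^2)$. The standard reduction [21] then needs $\tilde O(n/\epsilon^2)$ samples, for a total of $\tilde O(m+n^3/\epsilon^2)$. We know of no better published bound at zero field that holds for all graphs and all fixed temperatures.

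Our main result, Theorem 9, is an algorithm with expected running time

$$\tilde O(m+n^2/\epsilon^2)$$

for every ferromagnetic system and every $\epsilon\in(0,1]$. Thus, for fixed $\epsilon$, the whole partition function costs about as much as one sample in [8]. Throughout, $\tilde O$ hides powers of $\log((m+n)/\epsilon)$. We charge unit cost for real arithmetic, including exponentials and logarithms, and for drawing a uniform real number.

The saving comes from merging the two stages. We run a single chain while its stationary distribution changes slowly, and use the estimator of Jarzynski [16] and Neal [19]. A proof of rapid mixing by flows must route a commodity between every pair of states. Here only one commodity has to be routed, namely the probability mass displaced by the change in the distribution.

In Section 2 we prove that, for monotone chains, the bias of the logarithm of the estimator is at most $\rho\ell/\tau$. Here $\rho$ is the congestion of the flow and $\tau$ is the rate of updates. The product $\rho\ell$ recalls the bound of [20], but $\ell$ is no longer a path length. It is the net decrease in the expected size of the state over the entire run.

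In Section 3 we apply this to the random-cluster representation, reducing a uniform external field from infinity to nearly zero. The encoding technique described in [20] gives $\rho\le4$ for every graph and all couplings, and a count of bridges gives $\ell<n$. Section 4 contains the algorithms. In Section 5 we prove a lower bound showing that the exponent 2 cannot be improved by estimators of this kind. This is a limit on the method and not on the problem: subquadratic algorithms are known for some restricted spin systems [1].

Several ingredients are borrowed. The passage from even subgraphs to random clusters is due to Grimmett and Janson [11], and was extended to external fields in [7]. Guo and Jerrum [12] used it to transfer canonical paths. Closest to our argument is [8], where an increasing density is paired with the edge count to prove rapid mixing. The key inequality there is the analogue of our Theorem 6 for a change of temperature, with $2n$ in place of 4. Annealing has also been analysed through the quadratic cost, or *action*, of transporting the changing distribution. Guo, Tao and Chen [13] do this for normalising constants in continuous space, and He *et al* [14] for sampling in discrete space. What we add is the bias bound for monotone schedules, the constant congestion for a change of field, and the resulting algorithms.

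## 2 Bounds on the annealing error

The states in this section are the subsets $A$ of a finite set $E$, whose elements we call edges. We write $A+e$ and $A-e$ for $A\cup\{e\}$ and $A\setminus\{e\}$, and set $\nabla_eF(A)=F(A+e)-F(A-e)$. A function $F$ is *increasing* if $\nabla_eF\ge0$ for all $e$. Its mean under a distribution $\pi$ is written $\pi[F]$.

A *schedule* is a family of positive weights $w_s(A)$ depending smoothly on $s\in[0,T]$. Define

$$Z_s=\sum_Aw_s(A),\qquad \pi_s=w_s/Z_s,\qquad g_s=-\frac{\partial}{\partial s}\ln w_s .$$

Differentiating, we have for any fixed function $F$

$$\frac{d}{ds}\ln Z_s=-\pi_s[g_s],\qquad \frac d{ds}\pi_s[F]=-\mathrm{Cov}_{\pi_s}(F,g_s). \tag{1}$$

The conditional probability under $\pi_s$ that $e$ is present, given the other edges, is

$$c_{s,e}(A)=\frac{w_s(A+e)}{w_s(A+e)+w_s(A-e)}.$$

The schedule is *monotone* if $c_{s,e}(A)$ is non-decreasing in $A$ and non-increasing in $s$. By the FKG inequality [9], the first condition implies that increasing functions have non-negative covariance under $\pi_s$. The second says that $g_s$ is increasing.

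A *heat-bath update* of $e$ redraws that edge from its conditional distribution. Its transition operator is

$$K_{s,e}F(A)=F(A-e)+c_{s,e}(A)\nabla_eF(A),$$

and is reversible with respect to $\pi_s$. In a monotone schedule it maps increasing functions to increasing functions. Put $L_s=\sum_e(K_{s,e}-I)$.

The *annealing run at rate $\tau$* is the process $(A_s)_{0\le s\le T}$ with $A_0$ drawn from $\pi_0$ and with generator $\tau L_s$ at time $s$. In other words, each edge is updated at the times of an independent Poisson process of rate $\tau$. The run provides the estimator

$$\hat Z_s=Z_0\exp\Big(-\int_0^sg_u(A_u)\,du\Big). \tag{2}$$

The following fact is due to Jarzynski [16]; see also [19].

**Proposition 1** *For any schedule and any rate, $\mathbf E\hat Z_s=Z_s$.*

**Proof:** Let $y_s(A)=\mathbf E[\hat Z_s\mathbf 1\{A_s=A\}]$. This row vector solves the linear equation $\partial_sy_s=\tau y_sL_s-g_sy_s$ with $y_0=w_0$. Since $w_sL_s=0$, the vector $w_s$ solves it too. Hence $y_s=w_s$, and we sum over $A$. □

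To control the fluctuations of $\hat Z_s$ we regard the chain as a network. For $e\notin A$, give the transition from $A+e$ to $A$ the capacity $\pi_s(A)c_{s,e}(A)$, which is the rate at which the stationary chain $L_s$ uses it. For increasing $F$, define

$$Q_s(F)=\sum_{e}\sum_{A\not\ni e}\pi_s(A)\,c_{s,e}(A)\,\nabla_eF(A). \tag{3}$$

If $F$ is the indicator of a set of states, this is the capacity of the corresponding cut. The *resistance* $\rho$ of a monotone schedule is the least number such that

$$-\frac{d}{ds}\pi_s[F]\le\rho\,Q_s(F)\qquad\text{for all }s\text{ and all increasing }F. \tag{4}$$

Equivalently, $\rho$ is the optimal congestion in a flow problem. The signed demand $\partial_s\pi_s$ is to be met using transitions of the chain. A transition that deletes an edge may carry $\rho$ times its capacity, and a transition that adds an edge may carry any amount. The finite cuts of this network are the sets with increasing indicators. Every increasing function is a constant plus a non-negative combination of such indicators. By the max-flow min-cut theorem, the problem is therefore feasible for all $s$ exactly when (4) holds.

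Finally, let $N(A)=|A|$, and define the *drop* of the schedule to be

$$\ell=\pi_0[N]-\pi_T[N].$$

**Theorem 2** *For any monotone schedule with resistance $\rho$ and drop $\ell$, and any $s\in[0,T]$,*

$$0\le\ln Z_s-\mathbf E\ln\hat Z_s\le\frac{\rho\ell}{\tau}.$$

**Proof:** The lower bound follows from Proposition 1 and Jensen's inequality. For the upper bound, let $\nu_s$ be the distribution of $A_s$ and let $f_s=\nu_s/\pi_s$.

We first show that $f_s$ is increasing. By reversibility and (1),

$$\partial_sf_s=\tau L_sf_s+(g_s-\pi_s[g_s])f_s,\qquad f_0=1.$$

Thus $f_s$ is the limit, as $\delta\to0$, of the functions obtained from $f_0$ by applying two operations alternately at times $u=0,\delta,2\delta,\ldots$. The first is the operator $I+\delta\tau L_u$. For small $\delta$ this is a convex combination of the identity and heat-bath updates. The second is multiplication by $1+\delta(g_u-\pi_u[g_u])$, which for small $\delta$ is positive and increasing. Both preserve the closed cone of non-negative increasing functions, so $f_s$ lies in this cone.

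Next we compute the rate at which the run loses edges. Since $\pi_s(A+e)(1-c_{s,e}(A))=\pi_s(A)c_{s,e}(A)$ for $e\notin A$, we have

$$\frac{d}{ds}\nu_s[N]=\tau\sum_e\sum_{A\not\ni e}\pi_s(A)c_{s,e}(A)\big(f_s(A)-f_s(A+e)\big)=-\tau Q_s(f_s). \tag{5}$$

Now use (1) and (2), and apply (4) at each time $u$ to the function $F=f_u$:

$$\begin{aligned}
\ln Z_s-\mathbf E\ln\hat Z_s&=\int_0^s\big(\nu_u[g_u]-\pi_u[g_u]\big)\,du\\
&=\int_0^s\mathrm{Cov}_{\pi_u}(f_u,g_u)\,du\\
&\le\rho\int_0^sQ_u(f_u)\,du\\
&=\frac{\rho}{\tau}\big(\pi_0[N]-\nu_s[N]\big).
\end{aligned}$$

The last line uses (5). By the FKG inequality, $N$ has non-negative covariance with both $f_s$ and $g_s$. Hence $\nu_s[N]\ge\pi_s[N]\ge\pi_T[N]$, which completes the proof. □

Since $\hat Z_s$ is unbiased, a small bias in its logarithm forces it to be concentrated.

**Corollary 3** *For any monotone schedule, any $s\in[0,T]$ and any $a>0$,*

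$$\Pr\big[\,|\ln\hat Z_s-\ln Z_s|\ge a\,\big]\le\frac{3\rho\ell}{\tau\min\{a,a^2\}}.$$

**Proof:** Let $X=\ln\hat Z_s-\ln Z_s$. Proposition 1 and Theorem 2 give $\mathbf E[e^X-1-X]\le\rho\ell/\tau$. Also $e^x-1-x\ge\frac13\min\{|x|,x^2\}$ for all real $x$. Now apply Markov's inequality. □

**Remark:** The proof never asserts that the run is close to equilibrium at any given time. Equation (5) shows that a run which lags behind its schedule must be losing edges, and the total available to be lost is $\ell$. □

## 3 A flow for the Ising model

We may assume that the fields $h_v$ are zero. Otherwise, add one site and join it to each $v$ with $h_v>0$ by an edge of coupling $h_v$. The new system has no fields, and its partition function is $2Z$.

For the purpose of annealing we introduce a uniform field $b\ge0$, and write $Z(b)$ for the resulting partition function. Put

$$\lambda_e=\tanh J_e,\qquad \mu=\tanh b,\qquad \lambda(I)=\prod_{e\in I}\lambda_e,$$

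and let $\partial I$ be the set of odd-degree vertices of an edge set $I$. Expanding each factor $e^{J\sigma}=\cosh J\,(1+\sigma\tanh J)$ and summing over the spins gives the high-temperature expansion used in [17]:

$$Z(b)=(2\cosh b)^n\prod_e\cosh J_e\cdot\Xi(\mu),\qquad \Xi(\mu)=\sum_{I\subseteq E}\lambda(I)\,\mu^{|\partial I|}. \tag{6}$$

We know $\Xi(1)=\prod_e(1+\lambda_e)$, and we wish to find $\Xi(0)$.

The weights in (6) are not monotone. Following [11, 7], we enlarge $I$ by adding each edge $e$ independently with probability $\lambda_e$. The enlarged set $A$ has weight

$$w^\mu(A)=\prod_{e\in A}\lambda_e\prod_{e\notin A}(1-\lambda_e)\sum_{I\subseteq A}\mu^{|\partial I|}, \tag{7}$$

and these weights again sum to $\Xi(\mu)$. The *field schedule* is given by $w_s=w^\mu$ with $\mu=e^{-s}$, so that $Z_s=\Xi(e^{-s})$. We shall also use the quantities

$$p_e=\frac{2\lambda_e}{1+\lambda_e},\qquad W=\sum_e(p_e-\lambda_e).$$

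Note that $p_e-\lambda_e=\lambda_e(1-p_e)\le\lambda_e$.

**Lemma 4** *The field schedule has the following properties.*

(i) *It is monotone, and $\lambda_e\le c_{s,e}\le p_e$. Under $\pi_0$ the edges are independent, with probabilities $p_e$.*

(ii) *Its drop satisfies $\ell\le\min\{n-1,W\}$.*

(iii) $\Xi(0)\le\Xi(\mu)\le(1+\mu)^n\,\Xi(0)$ *for* $0\le\mu\le1$.

**Proof:** Suppose $(V,A)$ has $k$ components. The map $I\mapsto\partial I$ on subsets of $A$ is linear over $\mathrm{GF}(2)$. Its kernel has size $2^{|A|-n+k}$, and its image consists of the vertex sets that meet every component evenly. Hence

$$\sum_{I\subseteq A}\mu^{|\partial I|}=2^{|A|-n}\prod_C\chi_\mu(|C|),\qquad \chi_\mu(i)=(1+\mu)^i+(1-\mu)^i, \tag{8}$$

where $C$ ranges over the components and $|C|$ counts sites. Part (iii) follows, since $2\le\chi_\mu(i)\le2(1+\mu)^i$.

Let $M_i=((1+\mu)^i-(1-\mu)^i)/\chi_\mu(i)=\tanh(ib)$. From (7) and (8),

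$$\frac{w^\mu(A+e)}{w^\mu(A-e)}=\frac{\lambda_e}{1-\lambda_e}\times\begin{cases}2&\text{if the ends of $e$ are connected in $A-e$;}\\ 1+M_iM_j&\text{if they lie in distinct components of sizes $i,j$.}\end{cases} \tag{9}$$

Now $M_i$ lies in $[0,1]$, is non-decreasing in $i$ and $\mu$, and equals 1 at $\mu=1$. This proves (i).

For (ii), write $\ell=\sum_e\pi_T[p_e-c_{T,e}]$, which is at most $W$. The difference $p_e-c_{T,e}(A)$ vanishes if the ends of $e$ are connected in $A-e$. Otherwise it is at most $p_e-\lambda_e\le\lambda_e\le c_{T,e}(A)$. So $\pi_T[p_e-c_{T,e}]$ is at most the probability that $e$ is present and is a bridge of $(V,A)$. A graph on $n$ vertices has at most $n-1$ bridges. □

To construct the flow, fix $\mu=e^{-s}$. Form a graph $G^+$ by joining a new vertex $o$ to every site, and set $\lambda_e=\mu$ on the new edges. Let $\Omega$ be the family of edge sets of $G^+$ in which all degrees are even. For $x\in V$, let $\Omega_x$ be the family of those whose odd-degree vertices are exactly $o$ and $x$.

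Every subset of $E$ extends to a unique member of $\Omega$, obtained by joining its odd-degree vertices to $o$. Thus $\sum_{I\in\Omega}\lambda(I)=\Xi$, where $\Xi=\Xi(\mu)$. Let $B$ be a random set containing each edge $e$ of $G^+$ independently with probability $\lambda_e$. For a function $F$ on subsets of $E$, define

$$\tilde F(I)=\mathbf E\,F\big((I\cup B)\cap E\big).$$

This depends neither on $\mu$ nor on the edges of $I$ at $o$, and it is increasing if $F$ is. By (7),

$$\pi_s[F]=\frac1\Xi\sum_{I\in\Omega}\lambda(I)\tilde F(I). \tag{10}$$

Our paths will pass through the families $\Omega_x$. The next lemma, a version of an observation in [12], shows that after enlargement these have no more weight than $\Omega$.

**Lemma 5** *For any $x\in V$ and any function $H\ge0$ on subsets of $E$,*

$$\sum_{M\in\Omega_x}\lambda(M)\tilde H(M)\le\Xi\,\pi_s[H].$$

**Proof:** For any edge set $D$ of $G^+$,

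$$\sum_{M\in\Omega_x}\lambda(M)\Pr[M\cup B=D]=\prod_{e\in D}\lambda_e\prod_{e\notin D}(1-\lambda_e)\cdot\big|\{M\in\Omega_x:M\subseteq D\}\big|.$$

The same identity holds with $\Omega$ in place of $\Omega_x$. The set counted on the right is either empty or a coset of $\{I\in\Omega:I\subseteq D\}$, so the expression for $\Omega_x$ is at most that for $\Omega$. Multiply by $H(D\cap E)$, sum over $D$, and use (10). □

**Theorem 6** *For every graph and all positive couplings, the field schedule has resistance $\rho\le4$.*

**Proof:** Let $F$ be increasing, and let $d(I)$ be the degree of $o$ in $I$. Since $-\partial_s\lambda(I)=d(I)\lambda(I)$, differentiating (10) gives

$$-\frac d{ds}\pi_s[F]=\frac1{\Xi^2}\sum_{I,I'\in\Omega}\lambda(I)\lambda(I')\,\tilde F(I)\,\big(d(I)-d(I')\big). \tag{11}$$

For each member of $\Omega$, fix a partition into simple cycles and an orientation of each cycle. The difference $d(I)-d(I')$ is a sum of contributions from those cycles $C$ of $I\oplus I'$ that pass through $o$. Such a cycle contributes $+2$ if both its edges at $o$ belong to $I$, $-2$ if both belong to $I'$, and $0$ otherwise. Let $\mathcal T$ be the set of triples $(I,I',C)$ with contribution $+2$.

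The map $(I,I',C)\mapsto(I\oplus C,I'\oplus C,C)$ preserves $I\oplus I'$ and $\lambda(I)\lambda(I')$. It is a bijection from $\mathcal T$ to the set of triples with contribution $-2$. So (11) becomes

$$-\frac d{ds}\pi_s[F]=\frac2{\Xi^2}\sum_{(I,I',C)\in\mathcal T}\lambda(I)\lambda(I')\big(\tilde F(I)-\tilde F(I\oplus C)\big). \tag{12}$$

We route from $I$ to $I\oplus C$ by unwinding $C$ from $o$. Let the vertices of $C$ in order be $o=x_0,x_1,\ldots,x_k=o$, let $e_j$ be its edge from $x_{j-1}$ to $x_j$, and put $I_j=I\oplus\{e_1,\ldots,e_j\}$. Then

$$\tilde F(I)-\tilde F(I\oplus C)=\sum_{j=1}^k\big(\tilde F(I_{j-1})-\tilde F(I_j)\big).$$

The terms $j=1$ and $j=k$ vanish, because they involve edges at $o$. The terms with $e_j\notin I$ are at most zero, because $\tilde F$ is increasing. Each remaining term has $e_j\in I\cap E$ and equals $\tilde H_{e_j}(I_j)$, where

$$H_e(A)=\mathbf 1\{e\notin A\}\,\nabla_eF(A)\ge0.$$

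We encode such a term $(I,I',C,j)$ by the edge $e=e_j$, its orientation $(x,y)=(x_{j-1},x_j)$, and the two sets

$$M=I_j\in\Omega_y,\qquad M'=I'\oplus\{e_1,\ldots,e_{j-1}\}\in\Omega_x .$$

The encoding is injective. Indeed $I\oplus I'=M\oplus M'\oplus\{e\}$, and $C$ is the unique cycle in the partition of this set that contains $e$. The cycle determines $j$ and $e_1,\ldots,e_j$, and hence $I$ and $I'$. Moreover, the edges of $I$ and $I'$, counted with multiplicity, are those of $M$ and $M'$ together with $e$. Thus

$$\lambda(I)\lambda(I')=\lambda_e\,\lambda(M)\lambda(M').$$

Substituting into (12), with $(x,y)$ ranging over the two orientations of $e$, we obtain

$$\begin{aligned}
-\frac d{ds}\pi_s[F]&\le\frac2{\Xi^2}\sum_{e\in E}\lambda_e\sum_{(x,y)}\Big(\sum_{M'\in\Omega_x}\lambda(M')\Big)\Big(\sum_{M\in\Omega_y}\lambda(M)\tilde H_e(M)\Big)\\
&\le4\sum_{e\in E}\lambda_e\,\pi_s[H_e]\\
&\le4\,Q_s(F).
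\end{aligned}$$

The second line uses Lemma 5, with $H=1$ and with $H=H_e$. The third uses (3) and $\lambda_e\le c_{s,e}$. □

**Remark:** A change of temperature involves all the cycles of $I\oplus I'$. The vertex at which an unwinding starts is then unknown, and summing over it costs a factor $n$. A change of field involves only the cycles through $o$, so every unwinding starts at the same vertex. This is why the resistance is constant. □

## 4 Applications

We begin with the cost of a single run. In this section $a>0$ is the permitted error in the logarithm of the partition function, and $\epsilon=\min\{a,1\}$. Thus $\min\{a,a^2\}=a\epsilon$.

**Proposition 7** *Run the field schedule with*

$$T=\ln(4n/\epsilon),\qquad\tau=384\min\{n,W\}/(a\epsilon).$$

*Then $|\ln Z_T-\ln\Xi(0)|\le\epsilon/4$. For each fixed $s\le T$, we have $|\ln\hat Z_s-\ln Z_s|\le a/2$ with probability at least $7/8$. The run can be simulated, and $\hat Z_T$ computed, in expected time*

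$$\tilde O\Big(m+n+\frac{W\min\{n,W\}}{a\epsilon}\Big).$$

*Each further prescribed value $\hat Z_s$ costs $\tilde O(n)$.*

**Proof:** The first assertion follows from Lemma 4(iii). By Corollary 3, Lemma 4(ii) and Theorem 6, the failure probability in the second is at most $48\min\{n,W\}/(\tau a\epsilon)=1/8$.

To simulate the run, give each edge a uniform *mark* $U_e\in[0,1]$, redrawn at each update of $e$. Initially $e$ is present if $U_e\le p_e$, and after an update it is present if $U_e\le c_{s,e}(A)$. Call a mark *low* if $U_e\le\lambda_e$, *high* if $U_e>p_e$, and *intermediate* otherwise. By Lemma 4(i), an update from low to low, or from high to high, changes nothing. Call every other update an *event*. The probability that an update of $e$ is an event is at most

$$2\lambda_e(1-p_e)+2(p_e-\lambda_e)=4(p_e-\lambda_e).$$

So the expected number of events is at most $4\tau TW$.

The type of each mark evolves as a three-state Markov chain, independently of all other edges. The waiting time for the next event at an edge is therefore exponential with a known rate. Hence the events can be generated directly and processed in order with a priority queue.

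By (9), processing an event requires a connectivity test and two component sizes. The data structure of Holm, de Lichtenberg and Thorup [15] maintains a spanning forest under edge insertions and deletions in amortised time $O(\log^2n)$. It supports both queries within the same bound.

To evaluate (2), let $\Psi_s(A)=\sum_C\ln\chi_\mu(|C|)$ with $\mu=e^{-s}$. By (8) we have $g_s=-\partial_s\Psi_s$, and so

$$\ln\hat Z_s=\ln\Xi(1)+\Psi_s(A_s)-\Psi_0(A_0)-\sum_{u\le s}\big(\Psi_u(A_u)-\Psi_u(A_{u-})\big),$$

where the sum is over event times. Each term of the sum involves at most three component sizes, and $\Psi_s(A_s)$ can be computed in time $\tilde O(n)$. □

**(i) The partition function**

Since $W\le m$, Proposition 7 already gives running time $\tilde O(mn/\epsilon^2)$ for a connected graph. For dense graphs we first reduce $W$ to $\tilde O(n)$, by finding groups of sites that almost always have the same spin. This idea was introduced in [8] for a fixed uniform coupling. To handle arbitrary couplings we use repeated sampling, as in the graph sparsification method of [10].

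**Lemma 8** *Given a system without fields, one can construct in time $\tilde O(m+n)$ a random system on the same sites, and a number $c>0$, with the following properties. The new system has at most $m+n$ edges, and its parameter $W'$ has expectation $\tilde O(n)$. With probability at least $31/32$, its partition function $Z'$ satisfies*

$$|\ln Z(b)-\ln(cZ'(b))|\le\epsilon/4\qquad\text{for all }b\ge0 .$$

**Proof:** We use one standard fact. In any ferromagnetic system,

$$\Pr[\sigma_u\ne\sigma_v]\le\Pr[u\text{ and }v\text{ are not connected in }B], \tag{13}$$

where $B$ contains each edge $e$ independently with probability $\lambda_e$. Indeed, at zero field the spins can be generated by drawing $A$ with weights $w^0$ and giving each component a random sign [6]. By (9), $A$ stochastically dominates $B$. Non-negative fields only add edges, so (13) holds for them too.

Put $k=\lceil\log_2(8n/\epsilon)\rceil$ and $R=\lceil\log_2(16n^2)\rceil$. Draw independent sets $B_1,\ldots,B_R$, each containing every edge $e$ independently with probability $\lambda_e/k$. Put two sites in the same *class* if they are connected in every $B_i$. Delete all edges within classes. Then connect each class by a tree of new edges, each with $\lambda_e=1-2^{-k}$.

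To bound $W'$, note that

$$\sum_e\frac{\lambda_e}{k}\Pr[\text{the ends of }e\text{ are not connected in }B_1-e]$$

is the expected number of bridges of $B_1$, which is less than $n$. An original edge survives only if its ends are disconnected in some $B_i$. So the expected sum of $\lambda_e$ over surviving edges is at most $Rkn$, and $\mathbf EW'\le Rkn+n$.

Call two sites *close* if they are connected in $B_1$ with probability at least $1/2$. A pair that is not close lies in one class with probability at most $2^{-R}$. So with probability at least $31/32$, all pairs within classes are close. Assume that this is so.

The union of $k$ independent copies of $B_1$ is dominated by $B$. By (13), close sites therefore have different spins with probability at most $2^{-k}$. The same bound holds for the ends of a new edge in the new system. Hence, in both systems and for every $b\ge0$, the configurations that are constant on each class carry at least a fraction $1-n2^{-k}\ge e^{-\epsilon/4}$ of the total weight.

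On these configurations the weights in the two systems have a constant ratio $c$. Its logarithm is the sum of the deleted couplings minus the sum of the new ones. The lemma follows. □

**Theorem 9** *There is a randomised algorithm which, given any Ising system with positive couplings and non-negative fields, and any $a>0$, outputs $\hat Z$ with*

$$\Pr\big[e^{-a}Z\le\hat Z\le e^aZ\big]\ge\tfrac34 .$$

*Its expected number of real arithmetic operations is*

$$\tilde O\Big(m+n+\frac{n^2}{\min\{a,a^2\}}\Big).$$

**Proof:** Remove the fields as in Section 3, apply Lemma 8, and apply Proposition 7 to the new system. Use $\hat Z_T$ in place of $\Xi(0)$ in (6), and restore the known constant factors. The errors in the logarithm sum to at most $\epsilon/4+\epsilon/4+a/2\le a$, except with probability $1/32+1/8$. The expected time is $\tilde O(m+n+n\,\mathbf EW'/(a\epsilon))$. □

Taking $a=\epsilon\le1$ gives the bound stated in Section 1. Taking $a=\delta n$, with $1/n\le\delta\le1$, shows that the free energy per site $n^{-1}\ln Z$ can be found within $\pm\delta$ in time $\tilde O(m+n/\delta)$. As usual, the median of repeated trials has exponentially small failure probability.

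**(ii) All uniform fields at once**

The run passes through the whole range of fields, so it estimates the entire function $Z(b)$ at essentially no extra cost.

**Corollary 10** *Given positive couplings and $\epsilon\in(0,1]$, one can compute in expected time $\tilde O(m+n^2/\epsilon^2)$ a table which, with probability at least $3/4$, determines $Z(b)$ within a factor $e^{\pm\epsilon}$ simultaneously for every real uniform field $b$.*

**Proof:** By symmetry we may take $b\ge0$. Apply Lemma 8, and consider the field schedule of the new system with $a=\epsilon$. Since $\Xi$ is a polynomial of degree at most $n$ with non-negative coefficients, $|\partial_s\ln Z_s|\le n$.

Choose a grid in $[0,T]$ which contains both endpoints and has spacing at most $\epsilon/(4n)$. For every $\mu\in[0,1]$, the value $\ln\Xi(\mu)$ is within $\epsilon/4$ of $\ln Z_s$ at the grid point nearest to $\ln(1/\mu)$. For $\mu<e^{-T}$ this follows from Lemma 4(iii).

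There are $\tilde O(n/\epsilon)$ grid points. Take the median of $O(\log(2n/\epsilon))$ independent runs at each of them. With probability at least $7/8$, all the medians have logarithmic error at most $\epsilon/2$. Now use (6). The time bound follows from Proposition 7. □

**(iii) The transverse-field Ising model**

Let $\sigma_v^x,\sigma_v^z$ be the Pauli matrices at site $v$, and let $\mathcal H=\mathcal H_z+\mathcal H_x$, where

$$\mathcal H_z=\sum_{e=\{u,v\}}J_e\sigma^z_u\sigma^z_v+\sum_vh_v\sigma^z_v,\qquad\mathcal H_x=\sum_v\Gamma_v\sigma^x_v .$$

We assume $J_e>0$, $h_v\ge0$ and $\Gamma_v>0$. Bravyi [2] approximated the quantum partition function $\mathrm{tr}\,e^{\mathcal H}$ by reducing it to a large classical ferromagnet. The resulting polynomial has high degree, even after the improvements of [4]. The classical system has small $W$, however, and this is what governs our running time. Put

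$$\Lambda=1+\sum_eJ_e+\sum_vh_v+\sum_v\Gamma_v .$$

**Corollary 11** *For $\epsilon\in(0,1]$, the quantity $\mathrm{tr}\,e^{\mathcal H}$ can be approximated within a factor $e^{\pm\epsilon}$, with probability at least $3/4$, in expected time $\tilde O(m+n+\Lambda^2/\epsilon^2)$. Here $\tilde O$ also hides powers of $\log\Lambda$.*

**Proof:** Let $r=\lceil50\Lambda^2/\epsilon\rceil$ and $x=\Lambda/r$, and put

$$S=e^{\mathcal H_z/2r}e^{\mathcal H_x/r}e^{\mathcal H_z/2r}.$$

The power series of the symmetric matrices $S$ and $e^{\mathcal H/r}$ agree to first order. They therefore differ in norm by at most $2(e^x-1-x)\le2x^2$. All eigenvalues of $e^{\mathcal H/r}$ are at least $e^{-x}\ge2/3$, so by Weyl's inequality corresponding eigenvalues have ratio $1\pm3x^2$. Hence

$$|\ln\mathrm{tr}\,S^r-\ln\mathrm{tr}\,e^{\mathcal H}|\le4rx^2\le\epsilon/10 .$$

Expand $\mathrm{tr}\,S^r=\mathrm{tr}\,(e^{\mathcal H_z/r}e^{\mathcal H_x/r})^r$ in the $\sigma^z$ basis. Up to an explicit factor, this is the partition function of $r$ copies of $G$ with couplings $J_e/r$ and fields $h_v/r$. The copies of each site $v$ are joined in a cycle by *vertical* edges, whose coupling $K_v$ satisfies $e^{-2K_v}=\tanh(\Gamma_v/r)$.

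Replace the fields by edges as before, and call all non-vertical edges *horizontal*. For a horizontal edge, $\lambda_e$ is at most its coupling. For a vertical edge, $1-p_e=e^{-2K_v}\le\Gamma_v/r$. Since $p_e-\lambda_e=\lambda_e(1-p_e)$, we get $W\le\Lambda$. So the run of Proposition 7, with $a=\epsilon$, has the required accuracy and $\tilde O(\Lambda^2/\epsilon^2)$ events in expectation.

It remains to avoid writing down the large graph. Call a horizontal edge *idle* if its mark is high throughout the run, and a vertical edge idle if its mark is low throughout. We have $p_e\le2\lambda_e$ and $1-\lambda_e\le2(1-p_e)$. The expected number of non-idle edges is therefore at most $2\Lambda$ plus the expected number of events.

The edges fall into at most $m+2n$ groups, each consisting of $r$ edges with identical parameters. In each group we locate the non-idle edges by geometric skips, and draw their marks and events conditionally on not being idle. Idle horizontal edges are always absent and can be ignored. Idle vertical edges are always present, so each maximal run of them can be represented by one vertex, weighted by its number of sites. Simulating the run on this smaller graph, with weighted component sizes, gives the stated time. □

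For bounded degrees and bounded coefficients, $\Lambda=O(n)$ and the time is $\tilde O(n^2/\epsilon^2)$.

## 5 A lower bound for annealing

One may ask whether a better schedule would reduce the exponent in Theorem 9. We show that it would not, even if monotonicity is dropped.

An *annealing scheme of length $k$* consists of arbitrary positive weights $w_0,\ldots,w_k$ on subsets of $E$, and arbitrary edges $e_1,\ldots,e_k$. Define $Z_j$ and $\pi_j$ as before. We draw $A_0$ from $\pi_0$, and obtain $A_j$ from $A_{j-1}$ by a heat-bath update $K_j$ of $e_j$ with respect to $\pi_j$. The estimator is

$$\hat Z=Z_0\prod_{j=1}^k\frac{w_j(A_{j-1})}{w_{j-1}(A_{j-1})}.$$

The run of Section 2 has this form once its update times are fixed and one final update is appended.

The proof below combines the time reversal of Crooks [5] with the forward and backward martingales of Lyons and Zheng [18].

**Theorem 12** *Let $d>0$, and let $\varphi$ satisfy $|\nabla_e\varphi|\le1$ for all $e$. Suppose that $\pi_0(\varphi>0)\le\delta$ and $\pi_k(\varphi<d)\le\delta$. Then, for any annealing scheme of length $k$ with these endpoints,*

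$$\Pr\big[\hat Z\ge Z_k/2\big]\le3\delta+3e^{-d^2/2k}.$$

**Proof:** Let $P$ be the distribution of $(A_0,\ldots,A_k)$. Let $P^*$ be the distribution obtained by drawing $A_k$ from $\pi_k$ and applying the updates in reverse order. By reversibility of each $K_j$,

$$\frac{P^*}{P}=\frac{\pi_k(A_k)}{\pi_0(A_0)}\prod_{j=1}^k\frac{\pi_j(A_{j-1})}{\pi_j(A_j)}=\frac{\hat Z}{Z_k}. \tag{14}$$

The sets $A_{j-1}$ and $A_j$ agree outside $e_j$, so $K_j\varphi$ takes the same value $m_j$ at both. Define

$$X=\sum_j\big(\varphi(A_j)-m_j\big),\qquad X^*=\sum_j\big(m_j-\varphi(A_{j-1})\big).$$

Then $X+X^*=\varphi(A_k)-\varphi(A_0)$. Hence every trajectory belongs to at least one of the events

$$\mathcal B=\{\varphi(A_0)>0\text{ or }X\ge d/2\},\qquad\mathcal B^*=\{\varphi(A_k)<d\text{ or }X^*\ge d/2\}.$$

Under $P$, the terms of $X$ are martingale differences, each conditionally confined to an interval of length one. Under $P^*$, the same is true of the terms of $X^*$ taken in reverse order. By the Azuma–Hoeffding inequality, both $P(\mathcal B)$ and $P^*(\mathcal B^*)$ are at most $\delta+e^{-d^2/2k}$.

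Finally, (14) gives $P\le2P^*$ on the event $\hat Z\ge Z_k/2$. The probability of this event is thus at most $P(\mathcal B)+2P^*(\mathcal B^*)$. □

For an example, let $G$ consist of $t=n/3$ disjoint triangles with a fixed coupling. Let the final weights be $w^0$, and let $\pi_0$ be any product distribution. By (9), the final distribution on a single triangle is not a product. By compactness, it has variation distance at least some $\gamma>0$ from every product distribution.

For the $i$th triangle we may therefore choose an event $S_i$, depending only on its edges, with $\pi_k(S_i)-\pi_0(S_i)\ge\gamma$. Set

$$d=\gamma t/3,\qquad\varphi=\sum_i\big(\mathbf 1_{S_i}-\pi_0(S_i)\big)-d .$$

The triangles are independent under both distributions. By Hoeffding's inequality, Theorem 12 applies with $\delta=e^{-2\gamma^2t/9}$.

Suppose that the mean or median of $R$ runs is within a factor 2 of $Z_k$ with probability at least $3/4$. Whenever this happens, some run has $\hat Z\ge Z_k/2$. Hence $3R(\delta+e^{-d^2/2k})\ge3/4$. Either $R\ge1/(8\delta)$, which is exponential in $n$, or

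$$R\ge\tfrac18e^{d^2/2k}\ge\frac{d^2}{16k}.$$

In both cases the total number of updates $Rk$ is $\Omega(n^2)$. So, for fixed accuracy, the field schedule is optimal in the worst case among such schemes, up to logarithmic factors.

## References

[1] Anand, K., Feng, W., Freifeld, G., Guo, H. and Wang, J. Approximate counting for spin systems in sub-quadratic time. *Proceedings of the 51st International Colloquium on Automata, Languages and Programming* (2024).

[2] Bravyi, S. Monte Carlo simulation of stoquastic Hamiltonians. *Quantum Information and Computation* **15** (2015), pp. 1122–1140.

[3] Chen, X. and Zhang, X. A near-linear time sampler for the Ising model with external field. *Proceedings of the 34th ACM-SIAM Symposium on Discrete Algorithms* (2023).

[4] Childs, A.M., Su, Y., Tran, M.C., Wiebe, N. and Zhu, S. Theory of Trotter error with commutator scaling. *Physical Review X* **11** (2021), 011020.

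[5] Crooks, G.E. Nonequilibrium measurements of free energy differences for microscopically reversible Markovian systems. *Journal of Statistical Physics* **90** (1998), pp. 1481–1487.

[6] Edwards, R.G. and Sokal, A.D. Generalization of the Fortuin-Kasteleyn-Swendsen-Wang representation and Monte Carlo algorithm. *Physical Review D* **38** (1988), pp. 2009–2012.

[7] Feng, W., Guo, H. and Wang, J. Swendsen-Wang dynamics for the ferromagnetic Ising model with external fields. *Information and Computation* **294** (2023), 105066.

[8] Feng, W., Guo, H. and Zhang, Y. An $\tilde O(n^2)$-time sampler for zero-field ferromagnetic Ising models. arXiv:2609.26197, 2026.

[9] Fortuin, C.M., Kasteleyn, P.W. and Ginibre, J. Correlation inequalities on some partially ordered sets. *Communications in Mathematical Physics* **22** (1971), pp. 89–103.

[10] Goel, A., Kapralov, M. and Khanna, S. Graph sparsification via refinement sampling. arXiv:1004.4915, 2010.

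[11] Grimmett, G. and Janson, S. Random even graphs. *Electronic Journal of Combinatorics* **16** (2009), R46.

[12] Guo, H. and Jerrum, M. Random cluster dynamics for the Ising model is rapidly mixing. *Annals of Applied Probability* **28** (2018), pp. 1292–1313.

[13] Guo, W., Tao, M. and Chen, Y. Complexity analysis of normalizing constant estimation: from Jarzynski equality to annealed importance sampling and beyond. arXiv:2502.04575, 2025.

[14] He, Y., Jiang, T., Lei, Z., Wang, S. and Zhang, C. Understanding simulated annealing: from weak Poincaré inequalities to a discrete optimal transport framework. arXiv:2605.05877, 2026.

[15] Holm, J., de Lichtenberg, K. and Thorup, M. Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity. *Journal of the ACM* **48** (2001), pp. 723–760.

[16] Jarzynski, C. Nonequilibrium equality for free energy differences. *Physical Review Letters* **78** (1997), pp. 2690–2693.

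[17] Jerrum, M. and Sinclair, A. Polynomial-time approximation algorithms for the Ising model. *SIAM Journal on Computing* **22** (1993), pp. 1087–1116.

[18] Lyons, T.J. and Zheng, W. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* **157–158** (1988), pp. 249–271.

[19] Neal, R.M. Annealed importance sampling. *Statistics and Computing* **11** (2001), pp. 125–139.

[20] Sinclair, A. Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combinatorics, Probability and Computing* **1** (1992), pp. 351–370.

[21] Štefankovič, D., Vempala, S. and Vigoda, E. Adaptive simulated annealing: a near-optimal connection between sampling and counting. *Journal of the ACM* **56** (2009), Article 18.
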